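# A Short Convergence Proof for a Scaling Trust Region Interior Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof that the scaling trust region interior point algorithm of Gu and Zhu drives the norm $\chi_k$ of the scaled projected gradient to zero. We assume a $C^2$ objective $f$ bounded below, a compact level set, equality constraints of full rank and bounded scaled model Hessians. The main observation is that $\chi_k^3-Kf(x_k)$ is nondecreasing for some constant $K$. This single inequality replaces the usual second proof that leads from weak to strong global convergence. We also derive their results on convergence of the iterates, radii and multiplier signs, under their regularity assumptions and a Hessian approximation condition that they use without stating. An example shows that this condition cannot simply be dropped.

**Key words:** trust region; interior point; affine scaling; global convergence

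This paper concerns the method of Gu and Zhu [1] for the problem

$$\min f(x)\qquad \text{s.t.}\quad Ax=b,\quad l\le x\le u, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ may be nonconvex, $A\in\mathbf R^{m\times n}$, and the bounds $l<u$ may have infinite entries. The method builds on [2], [3]. Let $D(x)$ be the diagonal matrix with entries $D^i(x)=\min\{x^i-l_i,\,u_i-x^i\}$, except that $D^i(x)=1$ when both bounds are infinite. At a strictly feasible iterate $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $D_k=D(x_k)$ and $\hat g_k=D_kg_k$. With $P_k$ the orthogonal projector onto the null space $\mathcal N(AD_k)$, stationarity is measured by

$$\chi_k\overset{\rm def}{=}\|P_k\hat g_k\|=\min_{\lambda}\|D_k(g_k-A^T\lambda)\|. \tag{1.2}$$

The main result of [1] is global convergence. It appears there as $\liminf\chi_k=0$ (Theorem 3.5). Under further assumptions it is strengthened to $\lim\chi_k=0$ (Theorem 4.3) and to stationarity of each limit point on its face (Theorem 4.4(i)). Essential steps are referred to [2], [3]. Our Theorem 3.2 proves all three statements from scratch, using only Assumptions 1–3 of [1].

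The standard route to such results starts with Powell's argument [4] for the lower limit, based on the Cauchy decrease. A second argument then follows the iterates between two levels of the gradient norm, as in Thomas [5], or until they leave a ball, as in Shultz, Schnabel and Byrd [6]. Recent treatments still take this route [7, Theorem 2.4], [8, Theorem 4.6].

We keep Powell's observation that small radii are never reduced, and simplify the rest in two ways. First, one explicit test step gives a decrease of order $\chi_k^2\Delta$ at every radius $\Delta$. This needs no Cauchy point, no minimum of several cases and no optimality conditions for the subproblem. Second, $\chi_k$ falls by at most a multiple of $\Delta$ in one step, so the same product $\chi_k^2\Delta$ controls the fall of $\chi_k^3$. The whole second argument thereby reduces to the line (3.6). The nearest idea known to us comes from stochastic gradient theory, where the expected squared gradient norm is shown to converge by summing its increments [9].

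Section 2 recalls the algorithm, and Section 3 contains the entire proof of the main theorem. Section 4 treats the remaining theorems of [1], with the missing hypothesis made explicit. Section 5 gives the example.

## 2 Algorithm

We restate the method so as to distinguish trial steps from accepted ones.

**Initialization step**

Fix $0<\bar\eta<\eta_1<\eta_2<1$, $0<\gamma_0<\gamma_1<\gamma_2<1<\gamma_3$ and $\epsilon\ge0$. Take a strictly feasible $x_0$, a symmetric $B_0$, a radius $\Delta=\Delta_{\rm init}\in(0,\Delta_{\max}]$, and $k=0$.

**Main step**

(1) Stop if $\chi_k\le\epsilon$.

(2) Find a solution $d$ of

$$(S_k)\qquad \min\ \psi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad Ad=0,\ \ \|D_k^{-1}d\|\le\Delta,\ \ l<x_k+d<u.$$

We call $(\Delta,d)$ a *trial*. Put $\mathrm{Pred}=-\psi_k(d)$, $\mathrm{Ared}=f_k-f(x_k+d)$ and $\rho=\mathrm{Ared}/\mathrm{Pred}$.

(3) If $\rho<\bar\eta$, return to (2) with a new radius in $[\gamma_0\Delta,\gamma_1\Delta]$.

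(4) Otherwise put $(\Delta_k,d_k)=(\Delta,d)$ and $x_{k+1}=x_k+d_k$. Pick the next radius in

$$\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho\le\eta_1,\\ (\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1<\rho<\eta_2,\\ (\Delta_k,\min\{\gamma_3\Delta_k,\Delta_{\max}\}]&\text{if }\rho\ge\eta_2,\end{cases}$$

where the last interval means $\{\Delta_{\max}\}$ if $\Delta_k=\Delta_{\max}$. Choose a symmetric $B_{k+1}$, increase $k$ and return to (1).

**Remark** From one trial to the next, the radius is multiplied by at least $\gamma_0$, and it does not decrease if $\rho\ge\eta_2$. A step with $\|D_k^{-1}d\|<1$ has $|d^i|<D_k^i$ for all $i$, so it satisfies the strict bounds. For $\Delta\ge1$ the minimum in $(S_k)$ need not be attained. As in [1], our statements concern runs in which the steps exist.

## 3 Global convergence

The assumptions are numbered as in [1]. Their Assumption 4, a bound on $D\nabla^2f\,D$, is not needed.

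**Assumption 1** The function $f$ is of class $C^2$ and bounded below.

**Assumption 2** The level set $\{x: f(x)\le f_0,\ Ax=b,\ l\le x\le u\}$, which contains the iterates, is compact, and $\operatorname{rank}A=m$.

**Assumption 3** For some $r>0$, we have $\|D_kB_kD_k\|\le r$ for all $k$.

**Lemma 3.1** Under Assumptions 1–3, there are constants $c,C>0$ such that every trial at every iteration $k$ satisfies

$$\mathrm{Pred}\ge c\chi_k^2\Delta, \tag{3.1}$$

$$|\mathrm{Ared}-\mathrm{Pred}|\le C\Delta^2, \tag{3.2}$$

and every accepted step satisfies

$$\chi_k-\chi_{k+1}\le C\Delta_k. \tag{3.3}$$

**Proof** By compactness, some $M$ bounds all $\|D_k\|$ and $\chi_k$. Then $\|d\|\le M\Delta$, so all iterates and trial points lie in one ball. Let $L$ be a Lipschitz constant of $\nabla f$ on this ball.

Fix $\theta>0$ such that $\theta M$, $\theta M\Delta_{\max}$ and $\theta r\Delta_{\max}$ are less than $1$. The step $p=-\theta\Delta D_kP_k\hat g_k$ is feasible for $(S_k)$, since $Ap=0$ and $\|D_k^{-1}p\|=\theta\Delta\chi_k$ is less than both $\Delta$ and $1$. Hence

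$$\mathrm{Pred}\ge-\psi_k(p)\ge\theta\Delta\chi_k^2-\tfrac12r\theta^2\Delta^2\chi_k^2\ge\tfrac12\theta\chi_k^2\Delta .$$

Taylor's formula gives $|\mathrm{Ared}-\mathrm{Pred}|\le\frac12(LM^2+r)\Delta^2$.

Finally, $D_{k+1}^i\ge D_k^i-|d_k^i|\ge(1-\Delta_k)D_k^i$. If $\lambda$ attains the minimum (1.2) at $x_{k+1}$, then

$$(1-\Delta_k)\chi_k\le\|D_{k+1}(g_k-A^T\lambda)\|\le\chi_{k+1}+LM^2\Delta_k,$$

the first inequality being trivial when $\Delta_k\ge1$. Since $\chi_k\le M$, this gives (3.3). □

Let $W(x)=\{i: x^i=l_i\text{ or }x^i=u_i\}$ denote the active set at $x$.

**Theorem 3.2** Under Assumptions 1–3, each iteration ends after finitely many trials. If the algorithm does not stop, then

$$\lim_{k\to\infty}\|P_k\hat g_k\|=0,$$

and for each limit point $x_*$ there is a $\lambda_*$ such that $z_*=\nabla f(x_*)-A^T\lambda_*$ vanishes outside $W(x_*)$.

**Proof** Put $\kappa=(1-\eta_2)c/C$. By (3.1) and (3.2),

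$$\Delta\le\kappa\chi_k^2\quad\Longrightarrow\quad\rho\ge\eta_2. \tag{3.4}$$

Rejections shrink the radius geometrically, so each iteration ends.

Suppose the algorithm does not stop. Then every $\chi_k$ is positive, $f_k$ decreases to a finite limit, and

$$\bar\eta c\,\chi_k^2\Delta_k\le f_k-f_{k+1}\to0. \tag{3.5}$$

If $\delta=\inf_k\chi_k$ were positive, (3.4) would keep every radius at least $\min\{\Delta_{\rm init},\gamma_0\kappa\delta^2\}$, contradicting (3.5). Thus $\liminf\chi_k=0$.

Put $K=3C/(\bar\eta c)$. Convexity of $t^3$ on $[0,\infty)$, followed by (3.3) and (3.5), gives

$$\chi_k^3-\chi_{k+1}^3\le3\chi_k^2(\chi_k-\chi_{k+1})\le3C\chi_k^2\Delta_k\le K(f_k-f_{k+1}). \tag{3.6}$$

So the bounded sequence $\chi_k^3-Kf_k$ is nondecreasing. Hence $\chi_k$ converges, and its limit must be $0$.

For the last claim, note that (1.2) implies

$$|g_k^Tv|\le\chi_k\|D_k^{-1}v\|\qquad\text{for all }v\in\mathcal N(A). \tag{3.7}$$

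If $v$ also vanishes on $W(x_*)$, then $D_k^{-1}v$ stays bounded along a subsequence converging to $x_*$, so $\nabla f(x_*)^Tv=0$. Therefore $\nabla f(x_*)$ lies in the span of the rows of $A$ and the coordinate vectors indexed by $W(x_*)$. □

The last claim is the system (4.7) of [1], with $\mu_*^i=z_*^i$ at active lower bounds and $\nu_*^i=-z_*^i$ at active upper bounds. The boundedness of $\{B_k\}$ required there implies Assumption 3, because $\{D_k\}$ is bounded.

## 4 Local convergence

We turn to Theorems 4.2, 4.4(ii) and 4.5 of [1]. Throughout this section Assumptions 1–3 hold and the algorithm does not stop. We write $x_*$ for a limit point, with $\lambda_*$ and $z_*$ as in Theorem 3.2.

**Assumption 5** For every choice of variables fixed at bounds, the first order system for minimizing $f$ subject to these equations and $Ax=b$ has only isolated solutions.

**Assumption 6** The columns of $A$ with indices outside $W(x_*)$ span $\mathbf R^m$.

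Assumption 6 makes $\lambda_*$ unique. Put $J=\{i:z_*^i\ne0\}$.

**Assumption 7** The matrix $\nabla^2f(x_*)$ is positive definite on $T=\{d\in\mathcal N(A):d_J=0\}$.

The proof of Theorem 4.2 in [1] also uses, in its first line, a condition of Dennis–Moré type that is absent from the statement. We formulate it as follows: there are numbers $\varepsilon_k\to0$ such that

$$|d^T(B_k-\nabla^2f(x_k))d|\le\varepsilon_k\|d\|^2\quad\text{for every trial at iteration }k. \tag{H}$$

The next lemma is a variant of Ostrowski's classical argument on limit sets.

**Lemma 4.1** Let Assumption 5 hold. Suppose $x_*$ has a neighborhood $U$ such that $d_k\to0$ along the indices with $x_k\in U$. Then $x_k\to x_*$.

**Proof** By Theorem 3.2 and Assumption 5, the set of limit points is countable. So $U$ contains arbitrarily small closed balls about $x_*$ with no limit point on their boundary. Only finitely many steps leave such a ball, since otherwise their starting points would accumulate on the boundary. The sequence visits the ball infinitely often, so it eventually stays there. □

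**Theorem 4.2** Under Assumptions 5–7 and (H), we have $x_k\to x_*$ and $d_k\to0$, and the radii are bounded away from zero.

**Proof** The minimizer in (1.2) is the value at $x_k$ of $(AD^2A^T)^{-1}AD^2\nabla f$. By Assumption 6, this function is continuous at $x_*$, where it equals $\lambda_*$. So for $x_k$ in some neighborhood $U$ of $x_*$, we have $\chi_k\ge\frac12|z_*^i|D_k^i$ for all $i\in J$. Every trial at such an iterate therefore has $\|d_J\|=O(\chi_k\Delta)$.

By the Finsler–Debreu argument, there are $a,\beta>0$ with

$$2a\|d\|^2\le d^T\nabla^2f(x_*)d+\beta\|d_J\|^2\qquad\text{for all }d\in\mathcal N(A).$$

Indeed, unit vectors violating this for $a=1/j$ and $\beta=j$ would accumulate at a unit vector of $T$ violating Assumption 7. After shrinking $U$, condition (H) gives a constant $C_1$ such that

$$a\|d\|^2\le d^TB_kd+C_1\chi_k^2\Delta^2 \tag{4.1}$$

for all trials with $x_k\in U$ and $k$ large.

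The function $t\mapsto\psi_k(td)$ attains its minimum over $[0,1]$ at $t=1$, so $g_k^Td+d^TB_kd\le0$. By (3.7) and the definition of Pred, this yields

$$d^TB_kd\le\chi_k\Delta\qquad\text{and}\qquad d^TB_kd\le2\,\mathrm{Pred}.$$

The first bound and (4.1) show that these trial steps tend to zero, so $x_k\to x_*$ by Lemma 4.1. The second bound, (4.1) and (3.1) give $\|d\|^2=O(\mathrm{Pred})$. Taylor's formula and (H) give $\mathrm{Ared}-\mathrm{Pred}=o(\|d\|^2)$. Hence $\rho\to1$, and the radius is reduced only finitely often. □

This proves the lower bound on the radii stated in Theorem 4.5 of [1]. We make no claim about the superlinear rate mentioned informally after that theorem.

It remains to determine the signs of the multipliers. The argument is of the kind customary in affine scaling; compare [2].

**Theorem 4.3** Let Assumptions 5 and 6 hold, let $\{B_k\}$ be bounded, and suppose $d_k\to0$, as is the case under Assumption 7 and (H). Then $x_k\to x_*$, and $x_*$ is a Karush–Kuhn–Tucker point of (1.1).

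**Proof** Convergence follows from Lemma 4.1. The strict bounds in $(S_k)$ are inactive, so the multiplier rule gives $\omega_k\ge0$ with

$$(g_k+B_kd_k+\omega_kD_k^{-1}s_k)^Tv=0\qquad\text{for all }v\in\mathcal N(A), \tag{4.2}$$

where $s_k=D_k^{-1}d_k$. Taking $v=d_k$ and using (3.7), we obtain

$$\omega_k\|s_k\|\le\chi_k+\|D_kB_kd_k\|\to0.$$

Fix $i\in W(x_*)$. Assumption 6 provides $v\in\mathcal N(A)$ with $v^i=1$ and all other active components zero. For this $v$, passing to the limit in (4.2) gives

$$z_*^i=\nabla f(x_*)^Tv=-\lim_{k\to\infty}\omega_ks_k^i/D_k^i .$$

If $x_*^i=l_i$, then $x_k^i$ tends to $l_i$ from above. Thus $s_k^i<0$ infinitely often, and $z_*^i\ge0$. In the same way, $z_*^i\le0$ if $x_*^i=u_i$. □

## 5 Numerical example

The following exact computation shows that Theorems 4.2 and 4.4(ii) of [1] need a hypothesis beyond those printed. Let $\phi:\mathbf R\to\mathbf R$ be smooth and bounded, with $\phi'>0$ and $\phi(t)=t$ on $[0,2]$. Consider

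$$\min\ 20\phi(p)+\phi(q)y+(y^2-1)^2\qquad\text{s.t.}\quad w=0,\quad 0\le p,q\le2,\quad -5\le y\le5.$$

The variable $w$ only supplies an equality constraint, and we omit it below.

Assumptions 1, 2 and 6 hold, and $D\nabla^2f\,D$ is bounded on the feasible set. In any first order system of Assumption 5, $p$ must be fixed at a bound. If $q$ is free, then $y=q=0$. If $q$ is fixed, then $y$ is at a bound or solves a cubic. So Assumption 5 holds. Assumption 7 holds at $(0,0,\pm1)$ and at the global minimizer, which has $p=0$, $q=2$ and $y<-1$. At each of these points, $T$ is the $y$-axis and $f_{yy}\ge8$.

Take $\epsilon=0$, $\eta_1=0.1$, $\eta_2=0.75$ and $\Delta_{\rm init}=\sqrt3/2$. Write $t=2^{-k}$ and $\sigma=(-1)^k$. We claim that $x_k=(t,t,\sigma)$ is a run of the algorithm. At this point $D_k=\operatorname{diag}(t,t,4)$ and $\hat g_k=t(20,\sigma,4)^T$. Choose

$$B_k=tD_k^{-1}(H-60I)D_k^{-1},\qquad H=\begin{pmatrix}60&0&-20\sigma\\0&60&2-60\sigma\\-20\sigma&2-60\sigma&80+6\sigma\end{pmatrix}.$$

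The upper left $2\times2$ block of $H-60I$ vanishes, so $\{B_k\}$ is bounded and Assumption 3 holds. The leading minors of $H$ are $60$, $3600$ and $60(796+600\sigma)$, so $H$ is positive definite. The vector $s_k=-\frac12(1,1,\sigma)^T$ satisfies $tHs_k=-\hat g_k$, and hence

$$\psi_k(D_ks)/t=\tfrac12(s-s_k)^TH(s-s_k)-30\|s\|^2-\tfrac14(20+5\sigma).$$

Thus $s_k$ is the unique minimizer on $\|s\|\le\sqrt3/2$, and $x_k+D_ks_k=(t/2,t/2,-\sigma)$. Moreover,

$$\mathrm{Pred}=\tfrac14t(110+5\sigma),\qquad \mathrm{Ared}=\tfrac12t(20+3\sigma),\qquad\rho\in\{\tfrac25,\tfrac{34}{105}\}.$$

Each step is accepted and the radius may be kept, which proves the claim.

Here $\chi_k=\sqrt{417}\,t\to0$, in agreement with Theorem 3.2. However, $\|d_k\|\ge2$, so the iterates do not converge, although the limit point $(0,0,1)$ is a strict local minimizer. The other limit point $(0,0,-1)$ has $\partial f/\partial q=-1$ at the lower bound $q=0$, so it is not a Karush–Kuhn–Tucker point. The matrices $B_k$ are indefinite, which the algorithm of [1] permits. The example says nothing against the results of [2], where the models are convex.
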